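# The contracting map rate of SGD for support vector machines: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel SGD algorithms that average models, such as SimuParallel SGD and weighted parallel SGD (WP-SGD), rest on one estimate: with step size $\eta$ and regularization $\lambda$, the distribution of the model forgets its starting point at rate $(1-\eta\lambda)^t$. This is proved for smooth losses. It is also applied to the hinge loss, whose update is discontinuous. We show that its validity there is decided by two integers: the number $s$ of samples on the optimal margin and the number $v$ of samples that violate it.

The following holds as $\eta\to0$ for almost every dataset that has samples both on and beyond the margin. If $s<v$, the rate $(1-\eta\lambda)^t$ holds up to an error smaller than any power of $\eta$. If $s>v$, it fails, and the mixing time is larger by a power of $1/\eta$. For $v\le s<v^2$, the mixing time is $\eta^{-2s/(s+v)}$ up to logarithms. The words "almost every" cannot be removed, because slow datasets are dense. No noise is added to the algorithm.

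## 1. Introduction

A linear support vector machine (SVM) is trained on samples $(x^j,y^j)\in\mathbb R^d\times\{\pm1\}$ by minimizing

$$c(w)=\frac\lambda2\|w\|^2+\frac1m\sum_{j=1}^m\max(0,1-z_j\cdot w),\qquad z_j=y^jx^j .$$

Sequential SGD draws $j$ uniformly and independently at each step and sets

$$w_{t+1}=(1-\eta\lambda)w_t+\eta z_j\,\mathbb 1[z_j\cdot w_t<1].\tag{1}$$

Cheng, Li and Zhang [1] run SGD on $k$ nodes of unequal speed. If node $i$ is $T_i$ steps behind the fastest node, their algorithm WP-SGD returns

$$\bar w=\frac{\sum_i r^{T_i}\,w_{i,t-T_i}}{\sum_i r^{T_i}}.\tag{2}$$

Here $r$ is the *contracting map rate*, the rate at which the law of $w_t$ settles down. For smooth losses one can take $r=1-\eta\lambda$ [2]. The experiments in [1] use the hinge loss, whose rate is taken to be close to this value, and the choice of $r$ is left to experience or data fitting.

However, (1) is not a contraction. Two arbitrarily close models on opposite sides of a margin are thrown a distance of order $\eta$ apart. On a finite dataset there is no noise density to smooth out this jump.

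Let $s$ samples lie on the margin of the minimizer, and let $v$ samples violate it. For almost every regular dataset (Definition 1), we obtain the following times for forgetting the start to Wasserstein accuracy $\eta^A$, where $A\ge2$ is fixed.

| Dataset | Mixing time |
|---|---|
| $s<v$ and $s<d$ | $(A\log(1/\eta)+O(1))/(\eta\lambda)$ |
| $v\le s<v^2$ | $\eta^{-2s/(s+v)}$, up to logarithms |
| any $s>v$ | at least $\eta^{-3s/(2s+v)}$, up to logarithms |

Since $s\le d$, almost every regular dataset with more than $d$ violators is fast. Almost every regular hard-margin dataset ($v=0$) is slow.

The exponent has a simple explanation. Near the minimizer, in units of $\eta$, all the jumps of (1) lie in a lattice of rank $s$. Modulo this lattice, SGD is a random walk on a torus with $v$ generators, perturbed by the regularizer. In $T$ steps the walk fills the torus down to scale $T^{-v/(2s)}$, while the perturbation blurs it at scale $\eta\sqrt T$. These scales meet at $T=\eta^{-2s/(s+v)}$.

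Our contributions are:

1. We prove the rate $1-\eta\lambda$ for the hinge loss when $s<v$, with a constant independent of $\eta$, and derive the corresponding bound for WP-SGD.
2. We prove that this rate fails when $s>v$, and we find the exact mixing exponent whenever $s<v^2$.
3. We show that slow datasets are dense, even where almost every dataset is fast.

Section 2 reviews earlier work. Section 3 states the lemmas and theorems, and the Appendix proves them.

## 2. Related work

Analyses of constant-step SGD as a Markov chain fall roughly into three groups.

**Contraction and monotonicity.** Zinkevich et al. [2] and Dieuleveut, Durmus and Bach [3] treat smooth losses. Zhang et al. [4] allow nondifferentiable updates that are Lipschitz in mean square. Shirokoff and Zaleski [5] treat smooth separable losses. The update (1) satisfies none of these hypotheses.

**Minorization.** The results of [6, 7, 8] give ergodicity when the transition law has a minorizing component, such as a noise density. Some of them cover nonsmooth losses. Sampling from a finite dataset does not provide such a component.

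**Discontinuous dynamics.** The closest work is that of Wei, Li, Chen and Wu [9] on one-dimensional quantile SGD. They show that the chain is periodic for rational quantile levels and leave irrational levels open, so arithmetic already plays a role there. Jain and Liverani [10] study generic deterministic piecewise contractions. We know of no earlier determination of the mixing time of (1).

Several of our tools are classical. Reducing a threshold recursion modulo its jumps is familiar from sigma-delta modulation [11]. The Fourier treatment of walks on a torus is as in [12], and the averaging over parameters is in the style of [13]. We also use reflection coupling, Weyl differencing and Prouhet–Thue–Morse words. The main new step is to control the feedback of the discontinuities on the torus walk.

## 3. Proof and analysis

### 3.1 Notation and definitions

Fix $\lambda>0$ and let $w^*$ minimize $c$. Split the indices into $S$, $V$ and $O$ according to whether $z_j\cdot w^*$ equals, is below, or is above $1$. Put $s=|S|$ and $v=|V|$. Optimality gives

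$$\lambda w^*=\frac1m\sum_j\beta_jz_j,\qquad \beta_j=1\text{ on }V,\quad \beta_j=0\text{ on }O,\quad \beta_j\in[0,1]\text{ on }S.\tag{3}$$

**Definition 1** (regular dataset). A dataset is *regular* if $S$ and $O$ are nonempty, the vectors $z_i$ for $i\in S$ are linearly independent, and $0<\beta_i<1$ on $S$.

The last two conditions hold Lebesgue-almost everywhere. To see this, take an extreme solution $\beta$ of (3). Its fractional entries belong to independent vectors, so $w^*$ is one of finitely many rational functions of the data. Any further equation $z_j\cdot w^*=1$ is nontrivial, since it fails at $z_j=0$.

Regularity is an open condition. Every pair with $1\le s\le d$ and $s+v<m$ occurs: take $z_i=\sqrt{2\lambda m}\,e_i$ on $S=\{1,\dots,s\}$, $z_j=0$ on $V$, and $z_j=2z_1$ on $O$.

**Definition 2** (mixing time). Fix a closed ball $\mathcal B$ about $0$ of radius at least $\max_j\|z_j\|/\lambda$. It is invariant under (1). Let $D^t_w$ be the law of $w_t$ when $w_0=w$, and let $W_1$ be the Wasserstein distance. Put

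$$\Delta(t)=\sup_{w,w'\in\mathcal B}W_1(D_w^t,D_{w'}^t),\qquad t_A=\min\{t:\Delta(t)\le\eta^A\}.$$

By the Markov property, $\Delta$ is nonincreasing.

| Notation | Definition |
|---|---|
| $\varepsilon,\ \rho,\ L$ | $\eta\lambda,\quad 1-\varepsilon,\quad \log(1/\varepsilon)$ |
| $R,\ \ell,\ T_*$ | $L^3,\quad 2\lceil L^4\rceil,\quad \varepsilon^{-2s/(s+v)}$ |
| $q_j,\ Q$ | the vector $(z_i\cdot z_j)_{i\in S}$, and the matrix with columns $q_i$, $i\in S$ |
| $\Lambda,\ \Lambda^*$ | the lattices $Q\mathbb Z^s$ and $Q^{-1}\mathbb Z^s$ |
| $\lvert u\rvert,\ \lVert u\rVert_*$ | the maximum norm, and $(u^\top Q^{-1}u)^{1/2}$ |
| $\langle\alpha\rangle,\ \mathbf e(\alpha)$ | the distance from $\alpha$ to $\mathbb Z$, and $\exp(2\pi\sqrt{-1}\,\alpha)$ |

**Definition 3** (local chain). Near $w^*$, the vector $u_t=((z_i\cdot w_t-1)/\eta)_{i\in S}$ obeys

$$u_{t+1}=\rho u_t-\lambda\mathbf 1+b\,q_j,\tag{4}$$

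where $b=1$ for $j\in V$, $b=0$ for $j\in O$, and $b=\mathbb 1[u_{t,j}<0]$ for $j\in S$. We call (4) the *local chain*. With $\rho$ replaced by $1$, it is the *frozen chain*.

Sample indices are *letters*, and sequences of them are *words*. We write $F_\omega$ for the frozen map of a word $\omega$. The *phase distance* between $u$ and $u'$ is $\operatorname{dist}(u-u',\Lambda)$.

We use the following conventions.

- The step size $\eta$ is sufficiently small, and constants do not depend on it.
- $X\lesssim Y$ and $X=\tilde O(Y)$ both mean $|X|\le L^CY$.
- *Negligible* means $O(\varepsilon^A)$ for every $A$. An event holds with overwhelming probability (*w.o.p.*) if its complement has negligible probability.
- A state is *small* if $|u|=O(L^2)$.
- All times in the lemmas are at most $\varepsilon^{-3}$.

States are always $O(1/\varepsilon)$, so negligible events can be ignored in expectations.

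### 3.2 Introduction to SGD theory

For a convex loss with Lipschitz derivative and small $\eta$, every SGD update is a $\rho$-contraction. Hence $\Delta(t)\le C\rho^t$ [2]. In place of this we use three standard facts.

**Fact 1** (drift [14]). Suppose $Y_{t+1}-Y_t\le\zeta_t$ with $|\zeta_t|\le C$, and $E[\zeta_t\mid\mathcal F_t]\le-c$ whenever $Y_t\ge b$. Then
$$E[e^{aY_{t+1}}\mid\mathcal F_t]\le\theta e^{aY_t}+C'e^{ab},$$
where $a>0$, $\theta<1$ and $C'$ depend only on $c$ and $C$.

**Fact 2** (Littlewood–Offord [15]). Give independent fair signs to $n$ numbers of modulus at least $c$. Their sum lies in any given unit interval with probability $O_c(n^{-1/2})$.

**Fact 3** (Dirichlet [16]). Let $v\ge1$, $a_1,\dots,a_v\in\mathbb R^s$ and $K>1$. Some $\mathbf k\in\mathbb Z^s$ with $0<|\mathbf k|\le K$ satisfies $\langle\mathbf k\cdot a_j\rangle\le K^{-s/v}$ for all $j$.

### 3.3 Analysis of the contracting map rate

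The dataset is regular throughout. Choose $\delta_0$ so that the $\delta_0$-ball about $w^*$ lies in $\mathcal B$ and meets no margin hyperplane of a sample outside $S$.

**Lemma 1.** From any start in $\mathcal B$, w.o.p. $\|w_t-w^*\|\le\delta_0$ for all $t\ge C/\varepsilon$. This holds from time $0$ if $\|w_0-w^*\|\le\delta_0/2$. For some $a>0$ and $\theta<1$, the local and frozen chains satisfy

$$E\,e^{a\|u_t\|_*}\le\theta^te^{a\|u_0\|_*}+C.\tag{5}$$

In particular, a chain with a small start stays small w.o.p.

Next we state the arithmetic conditions on the data. Put

$$\kappa(\xi)=\prod_{i\in S}\frac1{1+|\xi_i|},\qquad \chi(\xi)=\frac{\mathbf e(-\lambda\xi\cdot\mathbf 1)}m\Big(m-v+\sum_{j\in V}\mathbf e(\xi\cdot q_j)\Big).$$

**Lemma 2.** Almost every regular dataset has the following properties. The sums run over $\xi\in\Lambda^*$ with $0<|\xi|\le K$, for any $K\ge2$.

- **(G1)** No $q_j$ with $j\in V$ has a zero entry. For $i\in S$ and integers $1\le n_0\le n$, $0\le n_j\le n$,
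$$\Big|n_0\lambda-\sum_{j\in S\cup V}n_jq_{j,i}\Big|\ge cn^{-m-3}.$$
In particular, each $\lambda/Q_{ii}$ is irrational.
- **(G2)** $\sum_\xi\kappa(\xi)\min(K,|1-\chi(\xi)|^{-1})\le C\log^CK$.
- **(G3)** $\sum_\xi\kappa(\xi)\exp\big(-n\sum_{j\in V}\langle\xi\cdot q_j\rangle^2\big)\le Cn^{-v/2}\log^CK$ for $1\le n\le K$.

We assume these properties in Lemmas 3–8. The next lemma says that the frozen chain quickly forgets everything except its position modulo $\Lambda$.

**Lemma 3.** W.o.p. a random word $\omega$ of length $\ell$ satisfies $F_\omega(y)=F_\omega(y')$ simultaneously for all $|y|,|y'|\le2R$ with $y-y'\in\Lambda$.

Let
$$\mathcal D=\Big\{-n_0\lambda\mathbf 1+\sum_jn_jq_j:\ n_0,n_j\in\{0,\dots,2\ell\}\Big\}.$$
This set has $\lesssim1$ elements and contains all frozen displacements over at most $2\ell$ steps. Let $\Sigma(\delta)$ be the set of $u$ such that some $y\in u+\Lambda$ with $|y|\le2R$ has $|y_i+g_i|\le\delta$ for some $g\in\mathcal D$ and $i\in S$. These are the states that may soon come within $\delta$ of a discontinuity.

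**Lemma 4.** Let $\tau=\varepsilon^{-1/2}$. There is a deterministic vector $\bar u$ such that, from every small start:

1. $\sum_{t<n}\Pr(u_t\in\Sigma(\delta))\lesssim1+n/\tau+n\delta$;
2. $\big|\sum_{t<n}(Eu_t-\bar u)\big|\lesssim1$ for $n\le\tau$;
3. w.o.p. $\big|\sum_{t<n}(u_t-\bar u)\big|\lesssim\sqrt n+n/\tau$ for all $n$.

If $v\ge2$, the same holds with $\tau=\varepsilon^{-v/(v+1)}$.

For Lemmas 5–8 assume $s<v^2$ and use this larger $\tau$. Then $\tau\ge\varepsilon^{-2/3}$, and $\sqrt{T_*}\le\varepsilon^c\tau$ for some $c>0$. Lemmas 5–7 couple two local chains with small starts, and their conclusions hold with probability $1-o(1)$.

**Lemma 5.** A coupling of length $\lesssim T_*$ makes the phase distance $\lesssim\varepsilon\sqrt{T_*}$.

**Lemma 6.** Suppose the phase distance is at most $\varepsilon n$, where $1\le n\le\tau$. Put $\mathcal E(n)=1+n^2/\tau+\sqrt{\varepsilon n^3}$.

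(a) A coupling of length $\lesssim n^2$ makes the phase distance $\lesssim\varepsilon\mathcal E(n)$.

(b) Using identical letters for a given even number of steps, at most $n^2$, increases it by $\lesssim\varepsilon\mathcal E(n)$.

**Lemma 7.** Fix an integer $B\ge1$. If the phase distance is $\lesssim\varepsilon$, a coupling of length $O(\varepsilon^{-2/3})$ makes $|u-u'|\le\varepsilon^B$.

**Lemma 8.** For every $A$ there is $B$ with the following property. From a small start, with probability at least $1-\varepsilon^A$, we have $\min_i|u_{t,i}|>\varepsilon^B$ for all $\varepsilon^{-1}\le t\le\varepsilon^{-3}$.

Lemmas 5–7 bring two runs together, and Lemma 8 keeps them together. Lemma 4 and Fact 3 give the lower bounds.

**Theorem 1.** For almost every regular dataset and every $A\ge2$, the following hold for all sufficiently small $\eta$.

(a) If $s<v$, then for all $t\ge0$,
$$\Delta(t)\le C(1-\eta\lambda)^t+\eta^A .$$
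If also $s<d$, then $t_A=(A\log(1/\eta)+O(1))/(\eta\lambda)$.

(b) If $v\le s<v^2$, then
$$L^{-C}\eta^{-2s/(s+v)}\le t_A\le L^C\eta^{-2s/(s+v)}.$$

(c) If $s>v$, then $t_A\ge L^{-C}\eta^{-3s/(2s+v)}$.

In case (c), the bound in (a) fails even if its constant is allowed to grow polynomially in $1/\eta$.

**Theorem 2.** The datasets for which $t_2\ge L^{-C}\eta^{-3/2}$ for all small $\eta$ are dense among the regular datasets.

### 3.4 Consequence for the weights of WP-SGD

Let $\mu_\eta$ be the mean of any weak limit point of $D_0^t$ as $t\to\infty$. Suppose the nodes start in $\mathcal B$ and sample independently. Take $r=\rho$ in (2) and put $Z=\sum_i\rho^{T_i}$.

**Corollary 1.** For almost every regular dataset with $s<v$, every $A$, and all small $\eta$,

$$\|E\bar w-\mu_\eta\|\le\frac{Ck\rho^t}Z+\eta^A,\qquad E\|\bar w-E\bar w\|^2\le C\Big(\frac{k\rho^{2t}}{Z^2}+\frac\eta Z\Big),$$

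uniformly in $k$, $t$ and the delays.

These are the hinge-loss versions of Corollary 1 and Lemma 3 of [1], the two estimates behind the exponential weights.

## 4. Conclusion

For almost every regular SVM dataset, SGD forgets its start at the classical rate when violators outnumber margin samples. It is polynomially slower when margin samples outnumber violators.

The results have three limits. First, the admissible step sizes depend on the data and are not explicit. Second, we work at accuracy $\eta^A$ for arbitrary fixed $A$, so we make no claim about the limit $t\to\infty$ below that accuracy. Third, the exponent remains open for $s\ge v^2$, where we conjecture that it is still $2s/(s+v)$.

The slow relaxation occurs at distances between $\eta^{3/2}$ and $\eta$. It therefore does not conflict with the usual bounds on the optimization error.

## References

[1] D. Cheng, S. Li, Y. Zhang. Weighted parallel SGD for distributed unbalanced-workload training system. arXiv:1708.04801.

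[2] M. Zinkevich, M. Weimer, A. Smola, L. Li. Parallelized stochastic gradient descent. NIPS, 2010.

[3] A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. Ann. Statist. 48, 2020.

[4] Y. Zhang, D. Huo, Y. Chen, Q. Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023.

[5] D. Shirokoff, P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243.

[6] L. Yu, K. Balasubramanian, S. Volgushev, M. Erdogdu. An analysis of constant step size SGD in the non-convex regime: asymptotic normality and bias. arXiv:2006.07904.

[7] P. Bianchi, W. Hachem, S. Schechtman. Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. arXiv:2005.08513.

[8] I. Merad, S. Gaïffas. Convergence and concentration properties of constant step-size SGD through Markov chains. arXiv:2306.11497.

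[9] Z. Wei, J. Li, L. Chen, W. B. Wu. Central limit theorems for stochastic gradient descent quantile estimators. arXiv:2503.02178.

[10] S. Jain, C. Liverani. Piecewise contractions. arXiv:2404.02371.

[11] C. S. Güntürk, N. T. Thao. Ergodic dynamics in sigma-delta quantization: tiling invariant sets and spectral analysis of error. Adv. Appl. Math. 34, 2005.

[12] T. Prescott, F. E. Su. Random walks on the torus with several generators. Random Structures Algorithms 25, 2004.

[13] W. M. Schmidt. Metrical theorems on fractional parts of sequences. Trans. Amer. Math. Soc. 110, 1964.

[14] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab. 14, 1982.

[15] P. Erdős. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc. 51, 1945.

[16] J. W. S. Cassels. An Introduction to Diophantine Approximation. Cambridge, 1957.

[17] S. Shalev-Shwartz, Y. Singer, N. Srebro. Pegasos: primal estimated sub-gradient solver for SVM. ICML, 2007.

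## Appendix

### Proof of Lemma 1

For any inner product and its norm,

$$\|\rho y+g\|\le\rho\|y\|+\frac{(y,g)}{\|y\|}+\frac{\|g\|^2}{2\rho\|y\|}.\tag{6}$$

Write $w_{t+1}-w^*=\rho(w_t-w^*)+\eta g$, where $g$ is bounded. By (3),

$$E[g\mid w_t]\cdot(w_t-w^*)=\frac1m\sum_j\big(\mathbb 1[z_j\cdot w_t<1]-\beta_j\big)\,z_j\cdot(w_t-w^*)\le0,\tag{7}$$

since every term is nonpositive. So Fact 1 applies to $Y_t=\|w_t-w^*\|/\eta$ with $b=\delta_0/(2\eta)$. Markov's inequality and a union bound give the first two claims.

For the step $g=bq_j-\lambda\mathbf 1$ in (4), equation (3) gives

$$u^\top Q^{-1}Eg=\frac1m\sum_{i\in S}(\mathbb 1[u_i<0]-\beta_i)u_i\le-c\|u\|_* .$$

Now (6) and Fact 1 give (5), including when $\rho=1$. ∎

### Proof of Lemma 2

Fix $S$ and $V$. Put $M=Q^{-1}$ and $a_j=Q^{-1}q_j$ for $j\in V$. The map from the data to $(M,(a_j))$ is a submersion, because the margin vectors are independent. It therefore suffices to treat almost every $(M,(a_j))$. Take $M$ uniform in a compact box of positive definite matrices, and each $a_j$ uniform in a unit cube. For $\xi=M\mathbf k$ with $\mathbf k\in\mathbb Z^s$, we have $\xi\cdot q_j=\mathbf k\cdot a_j$.

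*(G1).* For each $n$ there are $O(n^{m+1})$ tuples. If some $n_j\ne0$, the expression has modulus below $n^{-m-3}$ with probability $O(n^{-m-3})$, and it almost surely does not vanish. If all $n_j=0$, it is at least $\lambda$. Apply Borel–Cantelli.

*(G2).* Fix the $a_j$ arbitrarily. The vector $M\mathbf k$ has density $O(|\mathbf k|^{-s})$, as one sees by varying the row and column of $M$ indexed by the largest entry of $\mathbf k$. Also
$$|1-\chi(\xi)|\ge c\,\langle\lambda\xi\cdot\mathbf 1-\vartheta_{\mathbf k}\rangle$$
for a number $\vartheta_{\mathbf k}$ that does not depend on $M$.

On each unit cube of $\xi$, the weight $\kappa$ varies by a bounded factor, and $\min(K,\langle\lambda\xi\cdot\mathbf 1-\vartheta_{\mathbf k}\rangle^{-1})$ has integral $O(\log K)$. So the term of $\mathbf k$ has mean $O(|\mathbf k|^{-s}\log^{s+1}K)$. The whole sum has mean $O(\log^{s+2}K)$.

*(G3).* Fix $M$. For $\mathbf k\ne0$, the numbers $\mathbf k\cdot a_j$ are independent and uniform modulo $1$. Since $\sum_{|\xi|\le K}\kappa(\xi)=O(\log^sK)$, the sum has mean $O(n^{-v/2}\log^sK)$.

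For (G2) and (G3), apply Markov's inequality with an extra factor $\log^3K$, and then Borel–Cantelli over dyadic $n\le K$. Monotonicity gives the remaining values. ∎

### Proof of Lemma 3

By (3), $\lambda\|w^*\|^2=\frac1m\sum_j\beta_jz_j\cdot w^*<1$, as in [17]. Hence $Q_{ii}\ge\|w^*\|^{-2}>\lambda$ for $i\in S$.

Let $y'-y=Q\mathbf k$ with $\mathbf k\in\mathbb Z^s\setminus\{0\}$. Since $\mathbf k^\top Q\mathbf k>0$, some $i$ has $k_i(Q\mathbf k)_i>0$. Exchanging $y$ and $y'$ if necessary, assume both factors are positive.

Repeat the letter $i$. The coordinate $y_i$ enters $[-\lambda,Q_{ii}-\lambda)$ and then moves by an irrational rotation of this interval. The difference $y'-y$ stays constant until $y_i<0\le y_i'$, and the rotation forces this to happen. The next step lowers $k_i$ by one. Repeating the argument drives $\|\mathbf k\|_1$ to zero. For pairs in a bounded set, the resulting word has bounded length.

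By (5), the pair returns to a fixed bounded set, and its return times have exponential moments. Each return gives a probability at least $c$ of meeting within a bounded time. So a given pair in the lemma fails to meet by time $\ell$ with probability at most $Ce^{CR-c\ell}$, which is negligible.

The hyperplanes $y_i+g_i=0$, for $g\in\mathcal D$, cut $\mathbb R^s$ into $\lesssim1$ half-open products of intervals, which we call *cells*. On each cell, $F_\omega(y)-y$ is constant for every word of length $\ell$. Whether a pair meets thus depends only on its two cells and on $y-y'$. A union bound over these $\lesssim1$ possibilities finishes the proof. ∎

**Shadowing.** We use the following observation several times. Let $\delta\ge2\varepsilon\ell R$, $|y|\le2R$ and $y\notin\Sigma(2\delta)$. Suppose a local chain starts within $\delta$ of $y$ and stays in $\{|u|\le R\}$. Then for $2\ell$ steps it takes the same decisions as the frozen chain from $y$ with the same letters, and it stays within $2\delta$ of that chain.

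Indeed, while the decisions agree, the gap grows by at most $\varepsilon R$ per step. Meanwhile every coordinate of the frozen chain exceeds $2\delta$ in modulus.

### Proof of Lemma 4

A *box* is a product of intervals of length $\lesssim1$. For a box $J$, put $N_J(u)=\#((u+\Lambda)\cap J)$ and $\bar N_J=\operatorname{vol}(J)/\det Q$. For the word $\omega_0\omega_1\cdots$, let

$$\phi_t=u_0-t\lambda\mathbf 1+\sum_{l<t,\ \omega_l\in V}q_{\omega_l}.$$

By (4),

$$u_t\equiv\phi_t-\varepsilon\sum_{l<t}u_l\pmod\Lambda.\tag{8}$$

*Step 1: the unperturbed walk.* Bound $\mathbb 1_J$ above and below by indicators of boxes mollified at scale $\varepsilon^{v+2}$. Their integrals differ from $\operatorname{vol}(J)$ by $\lesssim\varepsilon^{v+2}$. Their Fourier transforms are $\lesssim\kappa(\xi)$, with negligible total contribution beyond $K=\varepsilon^{-v-3}$.

For $\xi\in\Lambda^*$,
$$E\,\mathbf e(\xi\cdot\phi_t)=\mathbf e(\xi\cdot u_0)\chi(\xi)^t,\qquad|\chi(\xi)|\le\exp\Big(-c\sum_{j\in V}\langle\xi\cdot q_j\rangle^2\Big).$$
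Poisson summation with (G2) and (G3) gives, respectively,

$$\Big|\sum_{t<n}(EN_J(\phi_t)-\bar N_J)\Big|\lesssim1,\qquad|EN_J(\phi_n)-\bar N_J|\lesssim n^{-v/2}.\tag{9}$$

Both bounds are uniform in $u_0$, in the position of $J$, and in $1\le n\le\varepsilon^{-2}$.

*Step 2: the local chain.* Take $\tau=\varepsilon^{-1/2}$. For $t\le\tau$, the last term of (8) is w.o.p. $\lesssim1/\tau$. Enlarging and shrinking $J$ by this amount in the first bound of (9) gives

$$\Big|\sum_{t<n}(EN_J(u_t)-\bar N_J)\Big|\lesssim1\qquad(n\le\tau).\tag{10}$$

*Step 3: for any $\tau\le1/\varepsilon$, (10) implies the three claims.* The set $\Sigma(\delta)$ is covered, modulo $\Lambda$, by $\lesssim1$ boxes of volume $\lesssim\delta$. Applying (10) on successive blocks of length $\tau$ proves claim 1.

Choose a smooth, compactly supported $\zeta\ge0$ with $\sum_{y\in u+\Lambda}\zeta(y)=1$ for all $u$. With $\omega$ a random word of length $\ell$, put

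$$H(u)=\sum_{y\in u+\Lambda}\zeta(y)\,EF_\omega(y).$$

Let $\bar u$ be the mean of $H$ over $\mathbb R^s/\Lambda$. On each cell, $\zeta\,EF_\omega$ agrees with a smooth, compactly supported function $f$ whose derivatives of order at most $s$ are $\lesssim1$. The identity
$$f(y)=\int\mathbb 1[y_i\ge a_i\text{ for all }i]\;\partial_1\cdots\partial_sf(a)\,da$$
writes $H$ as a signed mixture of functions $N_J$, of total mass $\lesssim1$. So (10) also holds with $H,\bar u$ in place of $N_J,\bar N_J$.

By Lemma 3 and shadowing, for small $u_t$,

$$E[u_{t+\ell}\mid u_t]=H(u_t)+\tilde O(\varepsilon)+\tilde O(1)\,\mathbb 1[u_t\in\Sigma(4\varepsilon\ell R)].$$

Sum over $t<n$ and use claim 1. Shifting the sum by $\ell$ costs $\lesssim1$. This proves claim 2.

For claim 3, split time into blocks of length at most $\tau$. By claim 2, each block sum of $u_t-\bar u$ has conditional mean $\lesssim1$. Also by claim 2, its Doob martingale has increments $\lesssim1$ while the state is small. Concatenate these martingales, stop when the state ceases to be small, and apply Azuma's inequality.

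*Step 4: the case $v\ge2$.* For $t\ge1$, put $n=\min(t,\lfloor\varepsilon^{-2/(v+1)}\rfloor)$ and restart (8) at time $t-n$. By claim 3 for $\tau=\varepsilon^{-1/2}$, the perturbation is w.o.p. $-\varepsilon n\bar u+\tilde O(\varepsilon\sqrt n)$. The second bound of (9) is unaffected by a deterministic translation. Hence

$$|EN_J(u_t)-\bar N_J|\lesssim n^{-v/2}+\varepsilon\sqrt n\lesssim t^{-1}+\varepsilon^{v/(v+1)}.$$

Summing gives (10) for $\tau=\varepsilon^{-v/(v+1)}$, and Step 3 applies again. ∎

The version with $\tau=\varepsilon^{-1/2}$ used only (G2) and the irrationality of the numbers $\lambda/Q_{ii}$.

### Proof of Lemma 5

Take $n=\lceil T_*\rceil$. By (9), $\phi_n$ lies modulo $\Lambda$ in any given cube of side $L^Cn^{-v/(2s)}$ with probability at least $n^{-v/2}$. On the other hand, w.o.p. every letter count is within $L\sqrt n$ of $n/m$. The cube is arbitrary, and $T_*^{-v/(2s)}=\varepsilon\sqrt{T_*}$. So there are integers $|k_j|\le2L\sqrt n$ with

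$$u_0-u_0'\equiv\sum_{j\in V}k_jq_j+\tilde O(\varepsilon\sqrt{T_*})\pmod\Lambda.$$

Consider words of length $T=\lceil L^4n\rceil$. Given the counts of the other letters of $V$, each count is binomial, w.o.p. with at least $cT$ trials. A unit shift of the vector of these counts therefore costs $O(T^{-1/2})$ in total variation.

Thus we can couple two uniform words so that, with probability $1-O(1/L)$, the second contains $k_j$ more copies of each $j\in V$. Apply (8) and Lemma 4(3) to each chain. The terms $\varepsilon T\bar u$ cancel, and $T/\tau\lesssim\sqrt{T_*}$. ∎

### Open slots

Fix a letter $o\in O$, and group the steps into *slots* $(t,t+1)$ with $t$ even. A slot is *open for $j$* if its letters are $j$ and $o$, in either order, and either $j\in V$, or $j\in S$ and $u_{t,j}<0$. Its *sign* $\sigma$ is $+1$ if $j$ comes first and $-1$ otherwise.

In an open slot, $j$ acts with $b=1$ in both orders. Hence

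$$u_{t+2}=\rho^2u_t-(1+\rho)\lambda\mathbf 1+\frac{1+\rho}2q_j-\frac\varepsilon2\sigma q_j.\tag{11}$$

From a small start, for every even $t\ge\ell$ and every $j\in S\cup V$,

$$\Pr(\text{slot }t\text{ is open for }j)\ge c.\tag{12}$$

Indeed, by (5) the state is bounded shortly before time $t$ with probability at least $1/2$. A bounded run of the letter $o$ then makes all its coordinates negative.

### Proof of Lemma 6

Let $u_0-u_0'\equiv\psi_0\pmod\Lambda$, where $|\psi_0|$ is the phase distance. For (a), choose $\mathbf k\in\mathbb Z^s$ with $|\psi_0-\varepsilon Q\mathbf k|\le C\varepsilon$, and run for $h=\ell\lceil n^2L^2\rceil$ steps. For (b), take $\mathbf k=0$ and let $h$ be the given length.

The second chain copies the letters of the first, with one exception. For each $i\in S$, it reverses the slots that are open for $i$ in the first chain, until the sum of their signs reaches $k_i$. Given the past, this rule permutes the pairs of letters. So at even times, each chain has the correct future law given the joint past.

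In case (a), (12) gives w.o.p. at least $cn^2L^2$ open slots for each $i$. Their signs form a simple random walk, and $|k_i|\le Cn$. All targets are therefore reached with probability $1-o(1)$.

Put $\psi_t=\psi_0-\varepsilon\sum_{l<t}(u_l-u_l')$. By (8), $u_t-u_t'\equiv\psi_t\pmod\Lambda$. By Lemma 4(3), w.o.p. $|\psi_t|\le\delta$ for all $t\le h$, for a deterministic $\delta$ with $2\varepsilon\ell R\le\delta\lesssim\varepsilon n$.

For even $t$, define

$$G_t=(u_t-u_t')+(u_{t+1}-u_{t+1}')-\sigma q_i,$$

where the last term is present only if the slot is open for $i$ and is reversed. When all targets are reached,

$$\psi_h=\psi_0-\varepsilon Q\mathbf k-\varepsilon\sum_tG_t.\tag{13}$$

We first show that $G_t$ is usually small. Suppose $t\ge\ell$ and $y=u_{t-\ell}\notin\Sigma(2\delta)$. The two chains shadow the frozen chains from $y$ and from $y'=u_{t-\ell}'+\psi_{t-\ell}\in y+\Lambda$. Let $\omega$ and $\omega'$ be their words on $[t-\ell,t)$. Then w.o.p.

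$$F_{\omega'}(y')=F_{\omega'}(y)=F_\omega(y).$$

The first equality is Lemma 3. The second holds because reversing an open slot does not change the frozen outcome. So the frozen chains agree at time $t$. At time $t+1$ they differ by $\sigma q_i$ if the slot is reversed, and by $0$ otherwise. Hence $|G_t|\le8\delta$.

In all other cases $|G_t|\lesssim1$ w.o.p. Lemma 4(1) now gives

$$\sum_tE|G_t|\lesssim1+h/\tau+h\delta.\tag{14}$$

Next we use cancellation. Split time into blocks of even length about $\tau$. By Lemma 4(2) and the fairness of the signs, the sum of $G$ from any even time to the end of its block has conditional mean $\lesssim1$. Expanding the square and conditioning on the earlier factor in each product gives

$$E\Big\|\sum_{\text{block}}G_t\Big\|^2\lesssim\sum_{\text{block}}E|G_t|,$$

up to a negligible error.

Subtract from each block sum its conditional mean. These means total $\lesssim1+h/\tau$, and the remainders are orthogonal. By (14),

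$$E\Big|\sum_tG_t\Big|\lesssim1+h/\tau+\sqrt{h\delta}\lesssim\mathcal E(n).$$

Markov's inequality with a factor $L$, together with (13), proves both parts. ∎

### Proof of Lemma 7

Put $\gamma=1/(20s)$, $h=\lfloor\varepsilon^{-2/3+\gamma}\rfloor$ and $\delta=\varepsilon^{2/3}$. Call $\xi\in\mathbb R^s$ *high* if $\varepsilon^{1/6}\le|\xi|\le\varepsilon^{-B-1}$.

*Step 1: an arithmetic estimate.* We claim that every high $\xi$ satisfies

$$\sum_{j\in S\cup V}\ \sum_{l<h}\langle\rho^{2l}\xi\cdot q_j\rangle^2\ge\varepsilon^{-\gamma}.\tag{15}$$

Suppose not. Put $\mu=(\varepsilon^{-\gamma}/h)^{1/2}\asymp\varepsilon^{1/3-\gamma}$, and let $\alpha=\xi\cdot q_j$ for some $j\in S\cup V$. For $p\le B+2$ and integers $1\le n_1,\dots,n_p\le h/(2p)$, put

$$\Pi=|\alpha|\prod_{i\le p}(1-\rho^{2n_i}).$$

The number $\rho^{2l}\Pi$ is a signed sum of $2^p$ shifted terms of the sequence $\rho^{2l}\alpha$. Averaging over $l<h/2$ gives an $l$ with $\langle\rho^{2l}\Pi\rangle\le C\mu$. Since $\rho^{2l}\in[1/2,1]$, the bound $\Pi\le1/2$ forces $\Pi\le2C\mu$. Raising one $n_i$ by one at most doubles $\Pi$. Induction from $n_1=\dots=n_p=1$ therefore shows

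$$|\alpha|(1-\rho^2)^p\le\tfrac12\quad\Longrightarrow\quad|\alpha|(\varepsilon h)^p\le C'\mu .$$

The hypothesis holds for $p=B+2$. For $p\ge2$, the conclusion implies the hypothesis for $p-1$, because $\varepsilon h^2\ge1$. Descending to $p=1$ gives $|\alpha|\varepsilon h=O(\mu)$.

It follows that $|\alpha|=O(\varepsilon^{-2\gamma})$. It also follows that $\rho^{2l}\alpha$ varies by $O(\mu)$ over $l<h$, so $\langle\alpha\rangle=O(\mu)$.

Using this for all $j\in S$, we find $\xi_0\in\Lambda^*$ with $|\xi-\xi_0|=O(\mu)$ and $|\xi_0|=O(\varepsilon^{-2\gamma})$. Since $\xi$ is high, $\xi_0\ne0$. Moreover $\langle\xi_0\cdot q_j\rangle=O(\mu)$ for $j\in V$. Now (G3) with $n=\mu^{-2}$ gives
$$c\,\varepsilon^{2\gamma s}\le\kappa(\xi_0)\lesssim\mu^v .$$
This is false, because $2\gamma s=1/10$ and $\mu^v\le\varepsilon^{1/2}$. So (15) holds.

*Step 2: a window without discontinuities.* Choose an even time $t_1$ uniformly in $[\ell,\varepsilon^{-2/3}]$, independently of the first word. Use identical letters until $t_1$.

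By Lemma 4(1), the first chain makes $\lesssim1$ expected visits to $\Sigma(3\delta)$ before time $2\varepsilon^{-2/3}$. With probability $1-\tilde O(\varepsilon^\gamma)$, none of them lies in $[t_1-\ell,t_1+2h]$.

By Lemma 6(b) with $n=\varepsilon^{-1/3}$, the phase distance at time $t_1-\ell$ is still $\lesssim\varepsilon$ with probability $1-o(1)$. Lemma 3 and shadowing then give $|u_{t_1}-u_{t_1}'|\lesssim\varepsilon$. Reset the clock to $0$ at $t_1$, and write $\psi=u_0-u_0'$.

*Step 3: isolating the signs.* Define $\tilde u$ from $\tilde u_0=u_0$ using the first word. In slots that are open for $\tilde u$, omit the last term of (11). In all other slots use (4). Let $\mathcal G$ record the past and the next $2h$ letters, with the order in these open slots erased. Reversing such slots leaves $\tilde u$ unchanged. So given $\mathcal G$, their signs are independent and fair.

Let the open slots start at times $l$, with letters $j_l$ and signs $\sigma_l$. Put

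$$X_t=-\frac12\sum_{l\le t-2}\rho^{t-l-2}\sigma_lq_{j_l}.$$

Since $\varepsilon\sqrt h\le\varepsilon^{\gamma/2}\delta$, w.o.p. $\varepsilon|X_t|\le\delta/2$ throughout the window.

Call $\mathcal G$ *clear* if all coordinates of $\tilde u$ exceed $2\delta$ in modulus throughout the window. By induction, $u_t=\tilde u_t+\varepsilon X_t$ wherever $\tilde u_t$ is defined, up to the first failure of this condition. Such a failure puts $u_t$ in $\Sigma(3\delta)$. Thus, with probability $1-o(1)$, $\mathcal G$ is clear and $u$ and $\tilde u$ have the same open slots.

Fix a high $\xi$. By (15), some letter $j$ and some progression of slots with spacing $2\ell$ carry total weight at least $\varepsilon^{-\gamma}L^{-C}$. By (12) and the conditional Chernoff bound, the open slots of $u$ satisfy w.o.p.

$$\sum_l\langle\rho^{2h-l-2}\xi\cdot q_{j_l}\rangle^2\ge2L^2 .$$

A union bound over an $\varepsilon^2$-net gives the lower bound $L^2$ for all high $\xi$ at once. So with probability $1-o(1)$, $\mathcal G$ is clear and its open slots satisfy this bound. Fix such a $\mathcal G$.

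*Step 4: coupling the signs.* We have $|\cos\pi\alpha|\le e^{-\langle\alpha\rangle^2}$. So the conditional characteristic function of $X_{2h}$ is at most $e^{-L^2}$ in modulus at every high $\xi$.

Let $N$ be an auxiliary standard Gaussian vector, and let $f$ be the conditional density of $X_{2h}+\varepsilon^BN$. Then $\hat f$ has negligible $L^1$ norm on $\{|\xi|\ge\varepsilon^{1/6}\}$.

Take a Schwartz function $\Phi_0$ with $\hat\Phi_0=1$ on $\{|\xi|\le1\}$, and put $\Phi(y)=\varepsilon^{s/6}\Phi_0(\varepsilon^{1/6}y)$. By Fourier inversion, $f-f*\Phi$ is uniformly negligible. Both functions have negligible mass outside $\{|y|\le1/\varepsilon\}$, so their difference is also negligible in $L^1$. Therefore

$$\|f(\cdot+y)-f\|_1\le C\varepsilon^{1/6}|y|+o(1).$$

Apply this with $y=\rho^{2h}\psi/\varepsilon=\tilde O(1)$. We can couple $(\sigma,N)$ with a copy $(\sigma',N')$ so that, with probability $1-o(1)$,

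$$\rho^{2h}\psi/\varepsilon+X_{2h}+\varepsilon^BN=X_{2h}'+\varepsilon^BN'.$$

Give the second chain the word with signs $\sigma'$. For the remaining values of $\mathcal G$, use identical signs. The second word is then uniform.

On the clear event, w.o.p. $u_t'=\tilde u_t-\rho^t\psi+\varepsilon X_t'$. Hence $u_{2h}-u_{2h}'=\varepsilon^{B+1}(N'-N)$, which is w.o.p. at most $\varepsilon^B$ in norm. ∎

### Proof of Lemma 8

Put $n=\lfloor\varepsilon^{-1/(m+5)}\rfloor$, and call $t$ a *$p$-visit* if $\min_i|u_{t,i}|\le\varepsilon^p$. We first show that, for fixed integers $p,N\ge1$,

$$\Pr\big(t\text{ is a }(p+N+1)\text{-visit and }[t-n,t)\text{ contains no }p\text{-visit}\big)=O(n^{-N/2}).\tag{16}$$

Fix $j\in V$. Define words by $U_0=j$, $\bar U_0=o$, $U_{a+1}=U_a\bar U_a$ and $\bar U_{a+1}=\bar U_aU_a$. They involve no state-dependent decision. The displacements of $U_a$ and $\bar U_a$ differ by
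$$\pm\prod_{l<a}\big(1-\rho^{2^l}\big)\,q_j ,$$
and every entry of this vector has order $\varepsilon^a$.

Split $[t-n,t)$ into $N$ nearly equal parts. Cut the $a$th part into blocks of length $2^{p+a}$. W.o.p. at least $cn$ of these blocks equal $U_{p+a}$ or $\bar U_{p+a}$. Condition on everything except the choices between these two words, which are independent and fair.

Suppose one set of choices produces the event in (16). Changing the choices moves the state at each decision time by $O(n\varepsilon^{p+1})<\varepsilon^p$. By induction, no decision changes. Thus, for all choices,

$$u_{t,i}=\text{const}+\sum_{a=1}^N\varepsilon^{p+a}Y_a .$$

Here the $Y_a$ are independent, and each is a sum of between $cn$ and $n$ randomly signed numbers of order one.

If $|u_{t,i}|\le\varepsilon^{p+N+1}$, then each $Y_a$ lies in a unit interval determined by $Y_1,\dots,Y_{a-1}$. Applying Fact 2 to each $a$ and summing over $i$ proves (16).

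Put $p_a=1+a(N+1)$ and $B=p_s$. Choose $N$ so large that, with probability at least $1-\varepsilon^A/2$, no event (16) occurs for any $t\le\varepsilon^{-3}$ and $p\in\{p_0,\dots,p_{s-1}\}$.

A $B$-visit at a time $t\ge1/\varepsilon$ would then produce $s+1$ distinct $1$-visits within $sn$ steps. Two of them concern the same coordinate $i$. Subtracting the two states gives, w.o.p.,

$$\Big|n_0\lambda-\sum_jn_jq_{j,i}\Big|\le2\varepsilon+\varepsilon snR,\qquad1\le n_0\le sn,\quad0\le n_j\le sn .$$

This contradicts (G1), since $\varepsilon n^{m+4}R\to0$. ∎

### Proof of Theorem 1

*Upper bounds.* Assume $s<v^2$, which includes the case $s<v$. Start two runs anywhere in $\mathcal B$. By Lemma 1, after $O(1/\varepsilon)$ steps they w.o.p. follow the local chain and have small states. Wait another $\lceil1/\varepsilon\rceil$ steps. Take $B$ from Lemma 8 for the exponent $A+1$.

An *attempt* applies Lemma 5, then Lemma 6(a) repeatedly, and then Lemma 7. We have
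$$\mathcal E(n)\le1+2n\sqrt{n/\tau},$$
and initially $n\lesssim\varepsilon^c\tau$. So a bounded number of applications of Lemma 6 reduces the phase distance to $\tilde O(\varepsilon)$.

An attempt therefore succeeds with probability $1-o(1)$. After a failure, begin a new attempt. Each stage gives each run a uniform word conditionally on the joint past, so both runs have the correct law. W.o.p. one of the first $L^2$ attempts succeeds. This takes total time at most $T$, where
$$T\lesssim T_*+\varepsilon^{-2/3}.$$

After success, use identical letters. Since $|u-u'|\le\varepsilon^B$, a first disagreement between the decisions requires $\min_i|u_{t,i}|\le\varepsilon^B$. Lemma 8, applied to the marginal law of the first run, excludes this until time $\varepsilon^{-3}$, except with probability $\varepsilon^{A+1}$. Without a disagreement, $w_t-w_t'$ is multiplied by $\rho$ at every step. Hence

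$$\Delta(t)\le C\rho^{\,t-T}+O(\varepsilon^{A+1})$$

for $t\le\varepsilon^{-3}$, and by monotonicity for all $t$.

If $s<v$, then $T=o(1/\varepsilon)$, which gives the upper bounds in (a). If $v\le s<v^2$, we get $t_A\lesssim T_*$.

*Lower bound in (a).* Since $s<d$, there is a unit vector $e$ orthogonal to all $z_i$ with $i\in S$. Start at $w^*$ and at $w^*+\delta_0e/2$, and use identical letters. By Lemma 1, w.o.p. the difference at time $t\le\varepsilon^{-3}$ is exactly $\rho^t\delta_0e/2$. Comparing means gives $\Delta(t)\ge\rho^t\delta_0/2$, up to a negligible error.

*Lower bounds in (b) and (c).* Choose

- for (b): $T=T_*$ and $\tau=\varepsilon^{-v/(v+1)}$;
- for (c): $T=\varepsilon^{-3s/(2s+v)}$ and $\tau=\varepsilon^{-1/2}$.

Put $K=T^{v/(2s)}$. In both cases,

$$K\le\varepsilon^{-1/2},\qquad\varepsilon K(\sqrt T+T/\tau)\le2 .$$

By Fact 3, there is $\xi\in\Lambda^*\setminus\{0\}$ with $|\xi|=O(K)$ and $\langle\xi\cdot q_j\rangle\le T^{-1/2}$ for all $j\in V$. If $v=0$, take any fixed nonzero $\xi\in\Lambda^*$.

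Take the inner product of (8) with $\xi$. Modulo $1$, the violators contribute independent terms of size at most $T^{-1/2}$. Hoeffding's inequality and Lemma 4(3) show that, w.o.p. for $t\le T$,

$$\xi\cdot u_t\equiv\xi\cdot u_0+t\vartheta+\tilde O\big(\sqrt{t/T}\big)\pmod1.\tag{17}$$

The number $\vartheta$ is deterministic and does not depend on the small start.

Choose starts within $O(\eta)$ of $w^*$ with $u_0=0$ and $u_0'=\xi/(2\|\xi\|^2)$. Let $t\le T/L^C$ with $C$ large. By (17), the function $\cos2\pi(\xi\cdot u-t\vartheta)$ has mean $1-o(1)$ under the first run and $-1+o(1)$ under the second. As a function of $w$, it is $O(K/\eta)$-Lipschitz. Therefore

$$\Delta(t)\ge c\eta/K\ge c'\eta^{3/2}>\eta^A .$$

This proves both lower bounds. ∎

### Proof of Theorem 2

Fix rational vectors $a_j=Q^{-1}q_j$ for $j\in V$. The proof of (G2) allowed arbitrary fixed $a_j$. So for almost every $Q$, (G2) holds and every $\lambda/Q_{ii}$ is irrational. The parameter map is a submersion and hence open, so these datasets are dense among the regular ones. For them, Lemma 4 holds with $\tau=\varepsilon^{-1/2}$.

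Choose a nonzero $\mathbf k\in\mathbb Z^s$ with every $\mathbf k\cdot a_j$ an integer, and put $\xi=Q^{-1}\mathbf k$. The violators contribute nothing to $\xi\cdot u_t$ modulo $1$. Hence (17) holds with $T=\varepsilon^{-3/2}$ and this fixed $\xi$. The same test function gives $\Delta(t)\ge c\eta$ for $t\le T/L^C$. ∎

### Proof of Corollary 1

For $n\ge t$, the law $D_0^n$ is a mixture of laws $D_{w'}^t$ with $w'\in\mathcal B$. Hence $\|Ew_t-\mu_\eta\|\le\Delta(t)$ from every start in $\mathcal B$. Theorem 1(a) gives

$$\|E\bar w-\mu_\eta\|\le\frac1Z\sum_i\rho^{T_i}\big(C\rho^{t-T_i}+\eta^A\big)=\frac{Ck\rho^t}Z+\eta^A .$$

By (7), $E\|w_{t+1}-w^*\|^2\le\rho^2E\|w_t-w^*\|^2+C\eta^2$. So $w_t$ has variance at most $C(\rho^{2t}+\eta)$. Independence of the nodes and $\sum_i\rho^{2T_i}\le Z$ give the second bound. ∎
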